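\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon,round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

\title{Characterization of the row geometric mean ranking with consensus on all alternatives but one}
\author{Claude}
\date{Autonomous unpublished manuscript}

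\begin{document}
\maketitle

\begin{abstract}
The row geometric mean is known to give the only anonymous and responsive ranking method for pairwise comparison matrices that preserves every unanimous judgement on a pair of alternatives under geometric mean aggregation. We prove that a much weaker consensus axiom suffices for $n \geq 3$ alternatives: if two matrices lead to the same ranking of some $n-1$ alternatives, ties included, then so does their aggregate. Neither continuity nor measurability is assumed, and $n-1$ cannot be replaced by $n$. For continuous methods it can be, even on any nonempty, open, logarithmically convex domain closed under relabelling. If such a continuous method also ranks consistent matrices correctly, only rankings without ties have to be preserved.

\medskip
\noindent \textit{Keywords}: pairwise comparisons; geometric mean; group decision making; rank reversal; characterization

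\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\medskip
\noindent \textbf{\emph{MSC} class}: 90B50, 91B08, 91B14
\end{abstract}

\section{Introduction} \label{Sec1}

A pairwise comparison matrix records, for every two of $n$ alternatives, the ratio by which a decision maker prefers one to the other \citep{Saaty1980}. These ratios usually contradict each other to some degree, and different methods turn the same matrix into different rankings. Characterizations help in choosing a method, and the less their axioms demand, the stronger is the argument they provide.

The weights given by the \emph{row geometric mean} \citep{CrawfordWilliams1985} have been characterized by \citet{Fichtner1986}, \citet{BarzilaiCookGolany1987}, \citet{Barzilai1997}, and \citet{Csato2019}; see \citet{BozokiCsato2026} for a recent comparison with the eigenvector method. The work closest to ours is \citet{Csato2018}. It shows that the induced ranking is the only one satisfying \emph{anonymity}, \emph{responsiveness}, and \emph{aggregation invariance}. The last axiom concerns a group whose matrices are combined by the geometric mean \citep{AczelSaaty1983}. If nobody ranks $j$ above $i$, the group must not do so either, and a single strict preference for $i$ must break the tie. \citet{Csato2018} asks whether this axiom can be substituted.

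Aggregation invariance is demanding because it protects an agreement on a single pair, even among people who disagree about everything else. We ask how much agreement can be presupposed without losing the characterization. \emph{Ranking unanimity of order $m$} applies only to two decision makers who have exactly the same ranking of some $m$ alternatives, and requires the aggregate to keep this ranking. It follows from aggregation invariance and becomes strictly weaker as $m$ grows. The results are as follows for $n \geq 3$.
\begin{itemize}
\item On the set of all pairwise comparison matrices, anonymity, responsiveness, and ranking unanimity of order $m \in \{2, \dots, n\}$ characterize the row geometric mean ranking if and only if $m \leq n-1$ (Theorem~\ref{Theo61}). The first two axioms are unchanged and nothing is added, so this contains the theorem of \citet{Csato2018}.
\item Among continuous methods, $m = n$ is also sufficient. This holds on every nonempty open domain that is logarithmically convex and closed under relabelling, for instance, on the matrices of acceptable inconsistency. If consistent matrices are ranked correctly as well, unanimity is needed only for rankings without ties (Theorem~\ref{Theo62}).
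\end{itemize}
Consequently, under any other anonymous, responsive, continuous, and correct method, two people may have the same strict ranking of all alternatives and still obtain a different strict ranking together (Corollary~\ref{Cor61}). Rank reversals in groups have been exhibited for the eigenvector method by \citet{PerezMokotoff2016} and \citet{Csato2017}.

Related axioms have a long history in social choice. The row geometric mean is the multiplicative counterpart of the Borda and net flow rules \citep{Young1974, NitzanRubinstein1981, Bouyssou1992, BubboloniGori2022}. Requiring consistency only for identical outcomes is not our idea: it is the weak consistency of \citet{Saari1990} and the ranking consistency of \citet{Maskin2025}, who characterizes the Borda rule on preference profiles with the help of continuity and a modified independence of irrelevant alternatives. These conditions correspond to $m=n$. We use no independence axiom, and we are not aware of earlier results for $2 < m < n$. The technique of separating the convex regions of the outcomes by hyperplanes goes back to \citet{Smith1973} and \citet{Young1975}. The difficulty here is that the region where $i$ is ranked above $j$ is no longer assumed to be convex.

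Section~\ref{Sec2} fixes the notation, and Section~\ref{Sec3} states the axioms. Section~\ref{Sec4} compares them, while Section~\ref{Sec5} tests two methods against them. The characterizations are proved in Section~\ref{Sec6}. Section~\ref{Sec7} closes with some open questions.

\section{Preliminaries} \label{Sec2}

Throughout the paper, $N = \{1, \dots, n\}$ and $n \geq 3$.

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n \times n$ matrix $\mathbf{A} = [a_{ij}]$ with $a_{ij} a_{ji} = 1$ for all $i,j$. It is \emph{consistent} if $a_{ij} a_{jk} = a_{ik}$ for all $i,j,k$. The \emph{aggregate} of finitely many pairwise comparison matrices is their entrywise geometric mean.
\end{definition}

We identify $\mathbf{A}$ with $X = [\log a_{ij}]$. Pairwise comparison matrices then form the Euclidean space $\cV$ of real skew-symmetric matrices, and the aggregate of $X$ and $Y$ is the midpoint $(X+Y)/2$. A set is \emph{midpoint convex} if it contains the midpoint of any two of its elements. The closure of such a set is convex. A permutation $\sigma$ of $N$ relabels matrices by $(\sigma X)_{\sigma(i)\sigma(j)} = x_{ij}$.

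\begin{definition}
\emph{Admissible domain}: A nonempty, open, convex set $\Omega \subseteq \cV$ that is closed under relabelling.
\end{definition}

An admissible domain contains $0$, the average of all relabellings of any matrix. Examples are $\cV$ itself, the matrices with all $a_{ij}$ strictly between $1/9$ and $9$, and the matrices $\mathbf{A}$ whose Perron eigenvalue is below a given bound greater than $n$. The last set is convex since the logarithm of the Perron eigenvalue of $[e^{x_{ij}}]$ is a convex function of $X$ \citep{Kingman1961}. The usual acceptability condition $CR < 0.1$ of \citet{Saaty1980} has this form.

\begin{definition}
\emph{Ranking method}: A map $g$ that associates a complete and transitive relation $\succeq_X$ on $N$ with each $X \in \Omega$. Unless a domain is mentioned, $\Omega = \cV$.
\end{definition}

We write $\succ_X$ for strict preference and $\sim_X$ for a tie. A ranking is \emph{strict} if no two different alternatives are tied.

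\begin{definition}
\emph{Row geometric mean ranking method} ($RGM$): $i \succeq_X j$ if and only if $s_i(X) \geq s_j(X)$, where $s_i(X) = \sum_k x_{ik} = \log \prod_k a_{ik}$.
\end{definition}

Let $E_{ij} \in \cV$ have $1$ in position $(i,j)$, $-1$ in position $(j,i)$, and zeros elsewhere. Put $T_{ijk} = E_{ij} + E_{jk} + E_{ki}$ and $D(y) = [y_i - y_j]$ for $y \in \R^n$. The unit vectors of $\R^n$ are denoted by $e_k$. We use the standard orthogonal decomposition $\cV = \cS \oplus \cZ$ \citep[see, e.g.,][]{Zwicker1991}, where $\cS = \{ D(y) : y \in \R^n \}$ is the space of consistent matrices, and $\cZ$ is the space of matrices with zero row sums. For $Z \in \cZ$, $RGM$ ranks $D(y) + Z$ according to $y$. The matrices $T_{ijk}$ span $\cZ$ because $Z = \sum_{2 \leq j < k} z_{jk} T_{1jk}$. Comparing entries also gives
\begin{equation} \label{EqAlt}
\sum_{\sigma} \sgn(\sigma)\, \sigma X = 2 (x_{ij} + x_{jk} + x_{ki})\, T_{ijk},
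\end{equation}
where $\sigma$ runs over the six permutations of $\{i,j,k\}$.

\begin{lemma} \label{Lemma21}
A subspace of $\cV$ closed under relabelling equals $\{0\}$, equals $\cS$, or contains $\cZ$.
\end{lemma}

\begin{proof}
If the subspace has an inconsistent element, then it contains some $T_{ijk}$ by \eqref{EqAlt}, hence all of them. Otherwise it lies in $\cS$. If it contains $D(y)$ with $y_i \neq y_j$, then it contains $D(y) - (i\,j) D(y) = (y_i - y_j) D(e_i - e_j)$, whose relabellings span $\cS$.
\end{proof}

\section{Axioms} \label{Sec3}

Each axiom is imposed on all matrices in the domain of $g$. The first three are those of the characterization in \citet{Csato2018}.

\begin{axiom}
\emph{Anonymity} ($ANO$): $i \succeq_X j \iff \sigma(i) \succeq_{\sigma X} \sigma(j)$ for every permutation $\sigma$.
\end{axiom}

\begin{axiom}
\emph{Responsiveness} ($RES$): If $i \neq j$, $i \succeq_X j$, and $t > 0$, then $i \succ_{X + tE_{ij}} j$.
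\end{axiom}

\begin{axiom}
\emph{Aggregation invariance} ($AI$): If $i \succeq j$ at each of finitely many matrices, then $i \succeq j$ at their aggregate. If, moreover, $i \succ j$ at one of them, then $i \succ j$ at the aggregate.
\end{axiom}

The next two axioms are defined for $2 \leq m \leq n$.

\begin{axiom}
\emph{Ranking unanimity of order $m$} ($RU_m$): If $M \subseteq N$ has $m$ elements, and $\succeq_X$ and $\succeq_Y$ have the same restriction to $M$, then $\succeq_{(X+Y)/2}$ has this restriction, too.
\end{axiom}

\begin{axiom}
\emph{Strict ranking unanimity of order $m$} ($SRU_m$): The implication in $RU_m$ holds whenever the common ranking of $M$ is strict.
\end{axiom}

Thus $RU_n$ concerns two decision makers with identical rankings, and $RU_{n-1}$ allows them to differ on the place of one alternative. Neither axiom says anything about a pair that is tied for one of them and strictly ordered for the other.

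The last two properties are not used in Theorem~\ref{Theo61}.

\begin{axiom}
\emph{Continuity} ($CON$): The set $\{ X \in \Omega : i \succ_X j \}$ is open for all $i,j$.
\end{axiom}

\begin{axiom}
\emph{Correctness} ($COR$): $i \succeq_{D(y)} j \iff y_i \geq y_j$.
\end{axiom}

They are ordinal versions of the smoothness and the correctness of \citet{Fichtner1986}. Every ranking method induced by continuous weights meets $CON$.

\section{Implications among the axioms} \label{Sec4}

\begin{lemma} \label{Lemma41}
$AI$ implies $RU_2$. For $2 \leq m \leq n-1$, $RU_m$ implies $RU_{m+1}$, and $SRU_m$ implies $SRU_{m+1}$.
\end{lemma}

\begin{proof}
$AI$ preserves a common strict preference and, when applied in both directions, a common tie. A ranking of $m+1 \geq 3$ alternatives is determined by its restrictions to the subsets of size $m$.
\end{proof}

\begin{remark} \label{Rem41}
$RU_2$ does not imply $AI$, and $RU_{m+1}$ does not imply $SRU_m$, let alone $RU_m$.
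\end{remark}

Two examples establish Remark~\ref{Rem41}.

\begin{example}
Tie all alternatives if $x_{12} \leq 0$, and let $1 \succ \dots \succ n$ otherwise. This method meets $RU_2$, but the matrices $E_{12}$ and $-E_{12}$ violate $AI$.
\end{example}

\begin{example}
Let the ranking be $1 \succ \dots \succ n$ if $x_{12} < 0$, its reverse if $x_{12} = 0$, and $n \succ \dots \succ m+1 \succ 1 \succ \dots \succ m$ if $x_{12} > 0$. The first and the third ranking agree on no set of $m+1$ alternatives, so $RU_{m+1}$ holds. The matrices $E_{12}$ and $-E_{12}$ violate $SRU_m$ with $M = \{1, \dots, m\}$.
\end{example}

\begin{lemma} \label{Lemma42}
Under $ANO$, $\sigma X = X$ implies $i \sim_X \sigma(i)$ for all $i$.
\end{lemma}

\begin{proof}
If $i \succ_X \sigma(i)$, then $i \succ_X \sigma(i) \succ_X \sigma^2(i) \succ_X \dots \succ_X i$, which is impossible. The case $\sigma(i) \succ_X i$ is symmetric.
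\end{proof}

\section{Analysis of two ranking methods} \label{Sec5}

\begin{proposition} \label{Prop51}
$RGM$ satisfies all axioms of Section~\ref{Sec3} on every admissible domain.
\end{proposition}

\begin{proof}
Relabelling permutes the row sums. The function $s_i - s_j$ is linear, and it takes the value $2$ at $E_{ij}$ and $n(y_i - y_j)$ at $D(y)$. This gives $ANO$, $AI$, $CON$, $RES$, and $COR$. The rest follows from Lemma~\ref{Lemma41}.
\end{proof}

The second method adapts the sequential Borda winner rule. Sequential scoring rules are studied by \citet{Smith1973}, \citet{BoehmerBredereckPeters2022}, \citet{GotoNakada2026}, and \citet{Lederer2026}.

\begin{definition}
\emph{Sequential row geometric mean ranking method} ($SEQ$): Let $N_1 = N$. While $N_q$ is nonempty, let $B_q$ consist of the alternatives $i \in N_q$ with the highest score $\sum_{k \in N_q} x_{ik}$, and put $N_{q+1} = N_q \setminus B_q$. The indifference classes are $B_1, B_2, \dots$ from top to bottom.
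\end{definition}

\begin{proposition} \label{Prop52}
$SEQ$ satisfies $ANO$, $RES$, and $RU_n$, but differs from $RGM$ for every $n \geq 3$.
\end{proposition}

\begin{proof}
Anonymity is clear. The matrices with a given sequence $B_1, B_2, \dots$ are described by linear equations and strict linear inequalities, which proves $RU_n$.

For responsiveness, let $i \in B_r$ and $j \in N_r \setminus \{i\}$, and increase $x_{ij}$. As long as both alternatives are present, this raises the score of $i$, lowers that of $j$, and leaves the others unchanged. Suppose that a round $q < r$ is reached with the original set $N_q$. The score of $j$ is still below that of the members of $B_q$, so either $i$ is selected without $j$, or exactly $B_q$ is selected again. If round $r$ is reached in this way, then $i$ is selected alone. In all cases, $i$ ends up above $j$.

Finally, take $X = D(y) - nT_{123}$ with $y_i = -i$. Then $RGM$ gives $1 \succ 2 \succ \dots \succ n$. After alternative $1$ is removed, the score of $3$ exceeds that of $2$ by $n+1$ and is the highest, so $SEQ$ gives $3 \succ 2$.
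\end{proof}

\section{Two characterizations of the row geometric mean ranking method} \label{Sec6}

\subsection{Consensus on all alternatives but one}

\begin{theorem} \label{Theo61}
Let $n \geq 3$ and $2 \leq m \leq n$. $RGM$ is the unique ranking method on the set of all pairwise comparison matrices satisfying $ANO$, $RES$, and $RU_m$ if and only if $m \leq n-1$.
\end{theorem}

Disjoint midpoint convex sets can be dense in the same region, in which case no hyperplane separates them. The following two lemmata allow us to exclude this without a regularity assumption. The first is a version for midpoints of the facts on rational convexity used by \citet{Young1975}. The second is in the spirit of the coset covering lemma of \citet{Neumann1954}.

\begin{lemma} \label{Lemma61}
Let $C \subseteq \Q^p$ be midpoint convex, and suppose that the differences of its elements generate the additive group $\Q^p$. Then $C$ contains every rational point in the interior of its closure in $\R^p$.
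\end{lemma}

\begin{proof}
Let $x$ be such a point. Choose $c_1, \dots, c_r \in C$ such that $x$ is interior to their convex hull, and $x - c_1$ is an integer combination of their differences. Consider the affine space of real solutions $\lambda$ of $\sum_l \lambda_l c_l = x$, $\sum_l \lambda_l = 1$. It has an integer point, and its direction space has a basis of integer vectors. Hence its points with dyadic rational coordinates are dense in it. Since it has a strictly positive point, it has a strictly positive dyadic one. Therefore $x$ is obtained from $c_1, \dots, c_r$ by taking midpoints repeatedly.
\end{proof}

Call $P \subseteq \Q^p$ \emph{thin} if, for every positive integer $r$, there are arbitrarily short nonzero vectors $u \in \Q^p$ such that every progression $x, x+u, \dots, x+ru$ has at most one term in $P$.

\begin{lemma} \label{Lemma62}
A coset of a proper subgroup of $\Q^p$ is thin. The rational points outside a finite union of thin sets are dense in $\R^p$.
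\end{lemma}

\begin{proof}
Take $v$ outside the subgroup and $u = v/q!$ for a large integer $q \geq r$. None of $u, 2u, \dots, ru$ is in the subgroup, because $v$ is an integer multiple of each.

Given thin sets $P_1, \dots, P_r$ and $x \in \Q^p$, choose corresponding short vectors $u_1, \dots, u_r$. Let $\xi_1, \dots, \xi_r$ be independent and uniform on $\{0, \dots, r\}$. Conditioning on all variables except $\xi_k$ shows that $x + \sum_l \xi_l u_l$ lies in $P_k$ with probability at most $1/(r+1)$. So some point of this form avoids all $r$ sets.
\end{proof}

We first treat matrices without ties in their row sums, for which the strict axiom is enough.

\begin{proposition} \label{Prop61}
A ranking method on $\cV$ satisfying $ANO$, $RES$, and $SRU_{n-1}$ agrees with $RGM$ at every matrix whose row sums $s_1, \dots, s_n$ are pairwise different.
\end{proposition}

\begin{proof}
Fix such a matrix $X^0$. After passing to rational coordinates, we show that two rankings differing in a swap of neighbours have a common wall. The hyperplane of this wall depends only on the swapped pair, and symmetry then determines it.

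\begin{enumerate}[label=\emph{\Roman*}., wide]
\item \emph{Rational coordinates.}
Let $\beta_1, \dots, \beta_d$ be a basis over $\Q$ of the rational span of the entries of $X^0$, and put $\varphi(u) = \sum_l \beta_l u_l$ for $u \in \R^d$. Let $\cV^d$ be the Euclidean space of skew-symmetric $n \times n$ matrices with entries in $\R^d$. Rank a rational $X \in \cV^d$ by applying $g$ to $[\varphi(x_{ij})]$. Then $ANO$ and $SRU_{n-1}$ are inherited. Furthermore, $i \succeq_X j$ implies $i \succ_{X + uE_{ij}} j$ if $u \in \Q^d$ and $\varphi(u) > 0$. In particular, the rational matrices where a given pair is tied form a thin set.

For a strict ranking $\rho$ of $n$ or $n-1$ alternatives, let $C_\rho$ be the set of rational matrices at which these alternatives are ranked as in $\rho$. It is midpoint convex by $SRU_{n-1}$ and Lemma~\ref{Lemma41}. Let $K_\rho$ be its closure, and $O_\rho$ the interior of $K_\rho$. Below, $\pi$ is always a strict ranking of $N$, and $\pi - k$ is its restriction to $N \setminus \{k\}$.

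By Lemma~\ref{Lemma62}, the closed convex sets $K_\pi$ cover $\cV^d$. Relabelling permutes them transitively, so each of them contains $0$ and has an interior point. The differences of the elements of $C_\pi$ generate the group of all rational matrices. Otherwise, by $ANO$, every $C_\pi$ would lie in a coset of a proper subgroup, and finitely many thin sets would cover the rational matrices. Each $C_\rho$ contains some $C_\pi$, so Lemma~\ref{Lemma61} yields that
\begin{equation} \label{EqInt}
\text{every rational point of } O_\rho \text{ belongs to } C_\rho.
\end{equation}
Hence the sets $O_\rho$ are disjoint for different rankings of the same alternatives.

\item \emph{Neighbouring rankings share a wall.}
Let $i$ be immediately above $j$ in $\pi$, and let $\pi'$ arise by swapping them. Separating $O_\pi$ from $O_{\pi'}$ gives a nonconstant affine function $\ell$ that is nonnegative on $K_\pi$ and nonpositive on $K_{\pi'}$. It is linear because both sets contain $0$. Normalize it to have norm one.

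The open convex set $W = O_{\pi - i} \cap O_{\pi - j}$ contains $O_\pi$ and $O_{\pi'}$. The rational points with a strict ranking are dense in $W$, and their ranking is $\pi$ or $\pi'$ by \eqref{EqInt}. Thus $W \subseteq K_\pi \cup K_{\pi'}$, and consequently
\[
W \cap \{\ell > 0\} \subseteq K_\pi, \qquad W \cap \{\ell < 0\} \subseteq K_{\pi'}.
\]
It follows that $K_\pi \cap K_{\pi'}$ contains $W \cap \ker \ell$, a nonempty relatively open subset of $\ker \ell$. Any separating function vanishes there, so $\ell$ is unique. Moreover,
\begin{equation} \label{EqCross}
X \in K_\pi \text{ and } \ell(X) = 0 \quad \Longrightarrow \quad X \in K_{\pi'}.
\end{equation}
Indeed, $X$ is in the closure of $W$, so the open segment from $X$ to a point of $O_{\pi'}$ lies in $W \cap \{\ell < 0\}$.

\item \emph{The wall depends only on the pair.}
Let $k \notin \{i,j\}$. A function separating $O_{\pi - k}$ from $O_{\pi' - k}$ also separates $O_\pi$ from $O_{\pi'}$, so it is a positive multiple of $\ell$. Hence $\ell \geq 0$ on $K_{\pi - k}$, and $\ell$ does not change if $k$ is moved to any position that is not between $i$ and $j$. Such moves connect all rankings with $i$ immediately above $j$, so we may write $\ell = \ell_{ij}$. Since $K_{\pi - k}$ also contains the region of the ranking with $k$ inserted between $i$ and $j$,
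\begin{equation} \label{EqGap}
\ell_{ij} \geq 0 \text{ on } K_\pi \text{ whenever $i$ is one or two places above $j$ in $\pi$}.
\end{equation}

\item \emph{The wall depends only on row sums.}
Uniqueness gives $\ell_{ji} = -\ell_{ij}$ and $\ell_{\sigma(i)\sigma(j)}(\sigma X) = \ell_{ij}(X)$. So $\ell_{12}$ changes sign under $(1\,2)$ and is invariant under the permutations of $\{3, \dots, n\}$. It is therefore a linear function of $x_{12}$ and $\sum_{k \geq 3} (x_{1k} - x_{2k}) = s_1 - s_2 - 2x_{12}$. In other words, there are linear forms $\gamma, h$ on $\R^d$ with
\[
\ell_{ij}(X) = \gamma(x_{ij}) + h \big( s_i(X) - s_j(X) \big) \qquad \text{for all } i \neq j.
\]
Take any $u \in \R^d$ and $X = uT_{123}$, which lies in some $K_\pi$. Here $\ell_{ij}(X) = 0$ unless $i,j \in \{1,2,3\}$. By \eqref{EqCross}, the other alternatives can be moved to the bottom one swap at a time. So we may assume that $\pi$ starts with $p \succ q \succ r$, where $\{p,q,r\} = \{1,2,3\}$. Now \eqref{EqGap} gives $\gamma(x_{pq}) \geq 0$ and $\gamma(x_{pr}) \geq 0$, while $x_{pq} = -x_{pr} = \pm u$. Thus $\gamma = 0$, and so $h \neq 0$.

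Let $X$ be rational with pairwise different values $h(s_i(X))$. By \eqref{EqGap}, it can lie in $K_\pi$ only if $\pi$ sorts these values in decreasing order. The finitely many closed sets $K_\pi$ cover the space, so $X \in O_\pi$ for this $\pi$. By \eqref{EqInt}, the ranking at $X$ is $\pi$.

\item \emph{Identification of $h$.}
If $h$ is not a positive multiple of $\varphi$, there is a $u \in \Q^d$ with $\varphi(u) > 0 > h(u)$. Take a rational $X$ with $h(s_1(X)) > \dots > h(s_n(X))$. By Step~IV, $1 \succ 2$ at $X$, but $2 \succ 1$ at $X + quE_{12}$ for all large integers $q$. This contradicts $RES$. Hence $h$ is a positive multiple of $\varphi$. It remains to apply Step~IV to the rational matrix that represents $X^0$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo61}]
$RGM$ meets the axioms by Proposition~\ref{Prop51}, and uniqueness fails for $m = n$ by Proposition~\ref{Prop52}. In view of Lemma~\ref{Lemma41}, it remains to show that a method $g$ with $ANO$, $RES$, and $RU_{n-1}$ agrees with $RGM$ at every $X = D(y) + Z$, where $Z \in \cZ$.

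$RGM$ ranks $N \setminus \{k\}$ in the same way at $X$ and at the two matrices $X \pm D(te_k)$. So $RU_{n-1}$ gives the following rule:
\begin{itemize}
\item[($*$)] if $g$ agrees with $RGM$ at both $X \pm D(te_k)$, then they agree on $N \setminus \{k\}$ at $X$.
\end{itemize}
We use induction on the number of pairs $\{i,j\}$ with $y_i = y_j$. Proposition~\ref{Prop61} covers the case without such a pair.

\begin{enumerate}[label=\emph{\Roman*}., wide]
\item \emph{One pair.}
Let $y_1 = y_2 = a$ be the only equality. Apply ($*$) with $k = 1$ and $k = 2$ for a small $t > 0$. It shows that, for every such $y$ and every $Z$, all pairs except possibly $\{1,2\}$ are ranked as by $RGM$. Fix $y$. By $RU_n$, the set
\[
H = \{ Z \in \cZ : 1 \sim_{D(y)+Z} 2 \}
\]
is midpoint convex. We have to prove that $H = \cZ$.

First, we claim that $tT_{12k} \in H$ for all $k \geq 3$ and $t \in \R$. Let $y^v$ arise from $y$ by replacing $y_k$ with $v$, and put $X(v,t) = D(y^v) + tT_{12k}$. Call $v$ \emph{regular} if it differs from all $y_l$ with $l \neq k$. For regular $v$, the ranking of $N \setminus \{k\}$ at $X(v,t)$ depends only on the relation between $1$ and $2$ there. Choose $\delta$ such that the four numbers $a \pm \delta$ and $2y_k - (a \pm \delta)$ are regular.

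Suppose that, for some $t$ and $t'$, alternatives $1$ and $2$ are tied neither at $X(a+\delta, t)$ nor at $X(a-\delta, t')$. The transposition $(1\,2)$ maps $X(v,t)$ to $X(v,-t)$, so we may choose the signs of $t$ and $t'$ such that $1 \succ 2$ at both matrices. By $RU_{n-1}$, $1 \succ 2$ at their midpoint $X(a, (t+t')/2)$. But this matrix is fixed by the cycle $(1\,2\,k)$, contrary to Lemma~\ref{Lemma42}.

Hence there is a $v \in \{a+\delta, a-\delta\}$ such that $1 \sim 2$ at $X(v,2t)$ for all $t$. Lemma~\ref{Lemma42} gives $1 \sim 2$ at $X(2y_k - v, 0)$. The midpoint of these two matrices is $X(y_k, t)$, so $RU_{n-1}$ proves the claim.

Now write $Z \in \cZ$ as $Z' + Z''$, where $Z', Z'' \in \cZ$, $(1\,2)Z' = Z'$, and $(1\,2)Z'' = -Z''$. All multiples of $Z'$ are in $H$ by Lemma~\ref{Lemma42}. The matrix $Z'' - \sum_{k \geq 3} z''_{2k} T_{12k}$ is a multiple of $E_{12}$ with zero row sums, so it vanishes. A midpoint convex set that contains two subspaces also contains their sum. Therefore $Z \in H$.

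\item \emph{At least two pairs.}
In this case, at least three alternatives $k$ share their value $y_k$ with another alternative. For each of them and a small $t > 0$, the vectors $y \pm te_k$ have fewer equal pairs than $y$. By induction and ($*$), $g$ agrees with $RGM$ on $N \setminus \{k\}$ at $X$. Every pair of alternatives avoids one of these three, so the two rankings coincide. \qedhere
\end{enumerate}
\end{proof}

\subsection{Consensus on all alternatives}

The remaining case $m = n$ leads to $RGM$ as well, provided that a strict preference survives small changes of the judgements.

\begin{theorem} \label{Theo62}
Let $n \geq 3$, and let $g$ be a ranking method on an admissible domain $\Omega$ satisfying $ANO$, $RES$, and $CON$. The following statements are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $g$ coincides with $RGM$ on $\Omega$;
\item $g$ satisfies $RU_n$;
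\item $g$ satisfies $SRU_n$ and $COR$.
\end{enumerate}
\end{theorem}

In the next three lemmata, $g$ satisfies $ANO$, $RES$, $CON$, and $SRU_n$ on $\Omega$. Let $C$ be the set of matrices in $\Omega$ with the ranking $1 \succ \dots \succ n$. The set where a given pair is tied is closed in $\Omega$ by $CON$, and has no interior point by $RES$. Hence the union of the sets $\sigma C$ is dense in $\Omega$.

\begin{lemma} \label{Lemma63}
There is a polyhedral cone $K$ with $C = \Omega \cap \inte K$. The $n!$ cones $\sigma K$ cover $\cV$ and have disjoint interiors. Furthermore, $\sigma(1) \succeq \dots \succeq \sigma(n)$ on $\Omega \cap \sigma K$.
\end{lemma}

\begin{proof}
The set $C$ is nonempty, open, and midpoint convex, hence convex. The origin is in the closure of some $\sigma C$, thus of all of them. So, for each $\sigma \neq \mathrm{id}$, there is a linear form that is positive on $C$ and negative on $\sigma C$. Let $K$ be the cone where all these forms are nonnegative. The open set $\Omega \cap \inte K$ contains $C$ and misses every other $\sigma C$. It therefore lies in the interior of the closure of $C$, which is $C$. The cones $\sigma K$ cover the neighbourhood $\Omega$ of the origin, and their interiors are disjoint in it, so the same is true in $\cV$. The last statement follows from $CON$ and $ANO$.
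\end{proof}

The \emph{form} of a facet $F$ of $K$ is a nonzero linear form that vanishes on $F$ and is nonnegative on $K$. It is unique up to a positive factor.

\begin{lemma} \label{Lemma64}
Let $F$ be a facet of $K$ with form $\nu$, and let $\Phi$ be the intersection of its relative interior with $\Omega$. The ranking is constant on $\Phi$. Its indifference classes are intervals of $N$, not all of them singletons, and
\begin{equation} \label{EqPos}
\nu(E_{ij}) > 0 \quad \text{for all tied alternatives } i < j.
\end{equation}
If $\omega$ is the permutation that reverses each class, then $F = K \cap \omega K$ and $\omega F = F$.
\end{lemma}

\begin{proof}
Let $X \in \Phi$. By Lemma~\ref{Lemma63}, $1 \succeq_X \dots \succeq_X n$ with at least one tie. If $i < j$ are tied at $X$, then $j \succ i$ at $X - tE_{ij}$ for small $t > 0$, so this matrix is outside $K$. Near $X$, the cone $K$ coincides with $\{\nu \geq 0\}$. This proves \eqref{EqPos} at each point of $\Phi$.

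Call $X \in \Phi$ \emph{generic} if $\ker \nu$ is the only hyperplane through $X$ that is spanned by a facet of some $\sigma K$. Generic points are dense in $\Phi$. A generic $X$ lies in exactly one further cone $\omega K$, which coincides with $\{\nu \leq 0\}$ near $X$. The ranking $\omega(1) \succ \dots \succ \omega(n)$ keeps the strict preferences of $X$. It puts $j$ above $i$ for all tied $i < j$, since it holds at $X - tE_{ij}$. Hence $\omega$ reverses each class at $X$. In particular, $\omega$ is an involution, so it exchanges $K$ and $\omega K$. Their intersection spans $\ker \nu$, and consequently $\nu \circ \omega = -\nu$.

Let $X \in \Phi$ be a limit of generic points with a common ranking $R$ and permutation $\omega$. By $CON$, the classes at $X$ are unions of classes of $R$. Suppose that $i < j$ are tied at $X$ but not in $R$. Then $\omega(i) < \omega(j)$ are also tied at $X$. By \eqref{EqPos}, both $\nu(E_{ij})$ and $\nu(\omega E_{ij})$ are positive, contrary to $\nu \circ \omega = -\nu$. So the ranking at $X$ is $R$.

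Group the generic points by their ranking. We have shown that the closures in $\Phi$ of these finitely many groups are disjoint. They cover the connected set $\Phi$, so there is only one group. Thus $F \subseteq \omega K \subseteq \{\nu \leq 0\}$, which gives $F = K \cap \omega K$. This set is invariant under the involution $\omega$.
\end{proof}

We call $\omega$ the \emph{type} of $F$. Different facets have different types.

\begin{lemma} \label{Lemma65}
If the row sums are pairwise different at every point of $\inte K$, then $g$ coincides with $RGM$ on $\Omega$.
\end{lemma}

\begin{proof}
The connected set $\inte K$ lies in one of the $n!$ open cones on which the row sums have a fixed strict order. Since the sets $\sigma K$ cover $\cV$, $K$ is the closure of this cone. If the order is not $s_1 > \dots > s_n$, then $s_j$ is immediately above $s_i$ for some $i < j$. In that case, $\nu = s_j - s_i$ is the form of a facet of type $(i\,j)$, and $\nu(E_{ij}) = -2$ contradicts \eqref{EqPos}. So $K = \{ s_1 \geq \dots \geq s_n \}$.

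By Lemma~\ref{Lemma63}, $s_i(X) \geq s_j(X)$ now implies $i \succeq_X j$. If $s_i(X) > s_j(X)$, then $i \succeq j$ at $X - tE_{ij}$ for a small $t > 0$, and $RES$ gives $i \succ_X j$.
\end{proof}

Recall that the \emph{lineality space} of a polyhedral cone is the largest subspace it contains. For a cone with an interior point, it is the common kernel of the forms of the facets, and it is also the lineality space of each facet.

\begin{proof}[Proof of Theorem~\ref{Theo62}]
Statement (a) implies (b) and (c) by Proposition~\ref{Prop51}.

\medskip
\noindent (b) $\Rightarrow$ (a).
Take a facet as in Lemma~\ref{Lemma64}, with ranking $R$. The set of all matrices in $\Omega$ with ranking $R$ is midpoint convex and contains $\Phi$. If it had a point outside $\ker \nu$, a pair would be tied on an open set by $CON$. Hence it spans $\ker \nu$. By $ANO$, it is invariant under the transposition of any two tied alternatives $i < j$. This transposition negates $E_{ij}$, so $\nu \circ (i\,j) = -\nu$ by \eqref{EqPos}.

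If $\{k,l\}$ were another tied pair disjoint from $\{i,j\}$, then $(k\,l)E_{ij} = E_{ij}$ would give $\nu(E_{ij}) = 0$. If $i < j < k$ were all tied, then $(j\,k)E_{ij} = E_{ik}$ would give $\nu(E_{ik}) = -\nu(E_{ij})$. Both contradict \eqref{EqPos}. Every type is therefore a transposition of neighbours, and $K$ has at most $n-1$ facets.

Let $L$ be the lineality space of $K$. It is nonzero since $\dim \cV > n-1$. It is invariant under the type $\omega$ of any facet $F$, because $\omega F = F$. The types generate all permutations. Indeed, a segment from $\inte K$ to $\inte \sigma K$ can be chosen to avoid all faces of codimension at least two, and whenever it leaves a cone $\tau K$, it enters $\tau \omega K$ for a type $\omega$. By Lemma~\ref{Lemma21}, either $L = \cS$ or $\cZ \subseteq L$.

Suppose that $L = \cS$. Then $\inte K$ meets $\cZ$ arbitrarily close to the origin. On the other hand, by Lemma~\ref{Lemma42}, all alternatives are tied at the small multiples of $E_{12} + E_{23} + \dots + E_{n1}$ and of its relabellings. These matrices span $\cZ$ by Lemma~\ref{Lemma21}. By $RU_n$, all alternatives are tied on a neighbourhood of the origin in $\cZ$, a contradiction.

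Thus $\cZ \subseteq L$. If $D(y) + Z \in \inte K$ with $Z \in \cZ$, then $D(y) \in \inte K$. No transposition fixes a point of $\inte K$, so the coordinates of $y$ are pairwise different. Lemma~\ref{Lemma65} gives (a).

\medskip
\noindent (c) $\Rightarrow$ (a).
Let $y_1 \geq \dots \geq y_n$ and $D(y) \in \Omega$. By $COR$ and the closedness of $K$, we have $D(y) \in K$. By $COR$ and Lemmata~\ref{Lemma63} and \ref{Lemma64}, a facet contains $D(y)$ if and only if its type fixes $y$. If $y_a = y_{a+1}$ is the only equality, then $D(y)$ is on the boundary of $K$. So there is a facet of type $(a\ a{+}1)$ for each $1 \leq a \leq n-1$. Denote its form by $\nu_a$.

Fix $a \leq n-2$, and let $G$ be the group of permutations of $B = \{a, a+1, a+2\}$. Choose $y$ as above, constant on $B$ and with no other equality. The facets through $D(y)$ have the types $(a\ a{+}1)$, $(a{+}1\ a{+}2)$, and possibly $(a\ a{+}2)$. Their forms define the tangent cone $P$ of $K$ at $D(y)$. Each facet of $P$ is the tangent cone of one of these facets, so it is invariant under the corresponding transposition. Hence the lineality space of $P$ is $G$-invariant, and so is the span $U$ of these two or three forms.

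Each of the forms is negated by its type, so $U$ does not contain the trivial representation of $G$. By \eqref{EqAlt}, a form transforming by the sign representation is a multiple of
\[
\theta(X) = x_{a,a+1} + x_{a+1,a+2} + x_{a+2,a}.
\]
The only other irreducible representation of $G$ is the standard one. It has dimension two, and transpositions act on it with eigenvalues $1$ and $-1$.

Suppose that $\dim U = 3$. Then $U$ is the sum of a standard representation and $\R\theta$. In the orthogonal complement of its lineality space, $P$ is spanned by three independent unit vectors $r_1, r_2, r_3$. Each transposition of $G$ has eigenvalues $1, -1, -1$ on this space, so it cannot fix its two-dimensional facet pointwise. It therefore exchanges the two vectors that span the facet. Since it negates $\theta$, we get $\theta(r_p) = -\theta(r_q)$ for all $p \neq q$. Hence $\theta$ vanishes at $r_1, r_2, r_3$, as well as on the lineality space, which is impossible.

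So $U$ is a standard representation. Then $\theta \notin U$, and \eqref{EqAlt} shows that all forms in $U$ vanish at $T_{a,a+1,a+2}$. Moreover, the forms in $U$ negated by a given transposition make up a line.

Being negated by $(a\ a{+}1)$, each $\nu_a$ with $1 \leq a \leq n-1$ can be written uniquely as
\[
\nu_a(X) = \sum_{k=1}^n b^{(a)}_k \left( x_{ak} - x_{a+1,k} \right), \qquad b^{(a)}_a = b^{(a)}_{a+1}.
\]
For $a \leq n-2$, we have $0 = \nu_a(T_{a,a+1,a+2}) = 2b^{(a)}_a - 2b^{(a)}_{a+2}$, so $b^{(a)}$ is constant on $B$. Relabelling by a cycle of $B$ shows that $\sum_k b^{(a)}_k (x_{a+1,k} - x_{a+2,k})$ belongs to $U$. This form is negated by $(a{+}1\ a{+}2)$, so it is proportional to $\nu_{a+1}$. Hence all vectors $b^{(a)}$ are proportional. As $b^{(a)}_a = b^{(a)}_{a+1}$ for every $a$, they are constant vectors. By \eqref{EqPos}, $\nu_a$ is a positive multiple of $s_a - s_{a+1}$. Thus $s_1 > \dots > s_n$ on $\inte K$, and Lemma~\ref{Lemma65} gives (a).
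\end{proof}

\begin{corollary} \label{Cor61}
Let $g$ satisfy $ANO$, $RES$, $CON$, and $COR$ on an admissible domain $\Omega$, and differ from $RGM$ somewhere in $\Omega$. There is a nonempty open set of pairs $(X,Y) \in \Omega \times \Omega$ such that $X$ and $Y$ have the same strict ranking, but their aggregate has a different strict ranking.
\end{corollary}

\begin{proof}
By Theorem~\ref{Theo62}, $g$ violates $SRU_n$. Let $C$ be defined as before. By $ANO$, the open set $(C+C)/2$ contains a matrix with $j \succeq i$ for some $i < j$. By $RES$, it contains one with $j \succ i$. Strict rankings occur on a dense set by $RES$ and $CON$, so this matrix can be chosen to have a strict ranking. Write it as $(X+Y)/2$ with $X, Y \in C$. By $CON$, all three rankings are stable under small changes of $X$ and $Y$.
\end{proof}

\begin{proposition} \label{Prop62}
On the set of all pairwise comparison matrices, $ANO$, $RES$, and $RU_{n-1}$ are logically independent. So are $ANO$, $RES$, $CON$, and $RU_n$.
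\end{proposition}

\begin{proof}
Each method below differs from $RGM$, so Theorems~\ref{Theo61} and \ref{Theo62} show that it violates the missing axiom. The first three are taken from \citet{Csato2018}.
\begin{enumerate}[label=\fbox{\arabic*}]
\item The constant ranking $1 \succ \dots \succ n$ satisfies $RES$, $CON$, and every $RU_m$.
\item The method that always ties all alternatives satisfies $ANO$, $CON$, and every $RU_m$.
\item Ranking by $\sum_k a_{ik}$ satisfies $ANO$, $RES$, and $CON$. If $a_{12} = 2$, $a_{23} = 4$, and all other entries above the diagonal are $1$, it gives $2 \succ 1$, whereas $RGM$ gives a tie.
\item $SEQ$ satisfies $ANO$, $RES$, and $RU_n$ by Proposition~\ref{Prop52}. \qedhere
\end{enumerate}
\end{proof}

\section{Discussion} \label{Sec7}

The case for the row geometric mean does not depend on protecting every agreement about a single pair. For anonymous and responsive methods on all matrices, it is enough to respect two decision makers who agree on everything except the place of one alternative. Full agreement is not enough, as the sequential method shows, but it becomes enough under continuity. The latter conclusion cannot be avoided by accepting only matrices whose inconsistency ratio is below a positive threshold.

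Some questions remain open. We do not know whether $COR$ can be omitted from statement (c) of Theorem~\ref{Theo62}. Theorem~\ref{Theo61} has been proved only on the full domain, since its treatment of ties uses matrices far from the given one. It would also be interesting to describe all discontinuous methods with $ANO$, $RES$, and $RU_n$, and to find the corresponding threshold for incomplete matrices.

\end{document}
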